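# Just Trial Again: Minimax Limits on Certifying Model Updates with Few Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Oberst (2025) showed that a randomized trial of decision-support models yields tight bounds on the impact of untrialed models, provided that outcomes are monotone in model performance. We ask how much of the best candidate's value such bounds can certify after $r$ successive trials. Outcomes lie in $[0,1]$, the finite candidate list and the unassisted outcomes are known, and each arm has unlimited patients. For alerting models, as the allowed number of arms grows, the minimax shortfall over all candidate lists tends to exactly

$$\frac{r^r}{(r+1)^{r+1}}\sim\frac1{er}.$$

For one trial this is $1/4$. Trials that each test a single model already achieve $1/(r+1)$, so no number of additional arms gains a factor of $e$. With $d$ non-neutral outputs the limit has order $\min\{1,\ln(2d)/r\}$. For alerts, the lower bound persists when performance is accuracy, precision or recall, and under the counterfactual correctness assumptions of Zhang et al. (2026). It requires more candidates than arms, and outcomes that can change steeply with performance.

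## 1 Introduction

A hospital that adopts a machine learning (ML) alerting system can choose among many versions of it, which differ in their features, thresholds and training data. Only a few fit in a randomized controlled trial (RCT). Chen and Oberst (2025) addressed this difficulty with a causal model in which a patient's outcome depends on the model's output and also, through the trust of clinicians, on its overall performance. They derived tight bounds on the value of any untrialed model, and they advised including several models in the trial so that the bounds are informative.

Their tightness result concerns a given trial. It leaves open whether a large and well-designed trial could make further trials unnecessary. If performance had no effect on outcomes it could: one trial with $K$ suitable arms would certify every alerting model on the list to within $1/(K+1)$.

We show that the effect of performance changes the answer. A trial can reveal which models deserve attention while being unable to certify them, and the same thing can happen again in the next trial. We determine the worst-case cost of this phenomenon. Our criterion is the *shortfall*: the value of the best candidate, minus the largest lower bound available for any candidate.

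Our contributions, for a known finite candidate list and known unassisted outcomes, are as follows:

- We find the minimax shortfall of $r$ trials in the limit of many arms (Theorem 3.1). The answer is exact for alerts, and for $d=b^r$ non-neutral outputs with $b$ an integer. It is within a factor of 8 for every $d$.
- Our lower bound (Theorem 3.2) allows randomized adaptive designs, unlimited patients, and arms from outside the list. A version of it applies to choosing a good candidate with no certificate at all. The matching design (Theorem 3.3) uses a number of arms that does not depend on the number of candidates.
- We give a simple rule that tests one model per trial and is minimax among deterministic rules of that kind (Theorem 3.4), together with a finite-sample version (Proposition 3.5).

**Related literature:** The closest work is Chen and Oberst (2025) and its extension by Zhang et al. (2026), who use true labels and subgroup performance to obtain more informative bounds. Both analyze a given trial. Nercessian et al. (2025) reuse trial data under the assumption that agreeing predictions produce the same outcomes, which excludes the effect studied here. Maringgele and Etesami (2026) select experiments in advance to narrow the bounds on a fixed causal query. To our knowledge, the number of trials needed under performance monotonicity has not been characterized in this literature.

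Limited adaptivity has been studied for bandits (Perchet et al., 2016) and reinforcement learning (Huang et al., 2022). Our lower bound follows the familiar plan of revealing one layer of a hidden structure per round (Nemirovski, 1994; Balkanski and Singer, 2018), and Jiang et al. (2018) also hide a path in a tree. Our upper bound borrows two ideas: polynomial regularizers whose degree depends on the number of remaining rounds, used for batched matching by Feng and Niazadeh (2021), and sparse exploration mixtures built by correcting violated constraints (Agarwal et al., 2014).

## 2 Model and Problem Setup

**Notation:** A *model* $\pi$ maps covariates $X$ deterministically to an action in $\{a_0,1,\dots,d\}$. The neutral action $a_0$ represents silence or deferral. The case $d=1$ describes alerts, and $d>1$ describes diagnosis with $d$ labels. Each model has a known performance $m_\pi=f_M(\pi)\in\mathbb R$. We use the assumptions of Chen and Oberst (2025), with outcomes rescaled to $[0,1]$.

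**Assumption 2.1 (Causal Model).** When $\pi$ is deployed, $Y=f_Y(\pi(X),X,m_\pi,\epsilon_Y)\in[0,1]$, where $X$, $\epsilon_Y$ and the assignment to arms are mutually independent. The function $f_Y(a,x,m,\epsilon_Y)$ is nondecreasing in $m$, and is constant in $m$ when $a=a_0$.

We call such a structural causal model (SCM) *admissible*. The same SCM governs every trial.

For $a\in\{1,\dots,d\}$, let $\mu_m(x,a)=\mathbb E f_Y(a,x,m,\epsilon_Y)$. For functions of $(x,a)$, write

$$\langle f,g\rangle=\mathbb E\sum_{a=1}^d f(X,a)g(X,a),\qquad\text{so that }\langle1,1\rangle=d.$$

We identify $\pi$ with the indicator $\mathbf 1\{\pi(x)=a\}$. Its value is

$$V(\pi)=c(\pi)+\langle\pi,\mu_{m_\pi}\rangle,\qquad c(\pi)=\mathbb E\big[\mathbf 1\{\pi(X)=a_0\}\,Y(a_0)\big].$$

Note that $c(\pi)+\langle\pi,1\rangle\le1$.

**Definition 2.2 (Instances and Programs).** An *instance* specifies the law of $X$, the function $\mathbb E[Y(a_0)\mid X]$, the metric $f_M$, and a finite list $\mathcal C$ of candidate models. An *$(r,K)$-program* knows the instance and runs at most $r$ trials in sequence. Each trial deploys at most $K$ models, which need not belong to $\mathcal C$, and reveals the law of $(X,Y)$ under each. The choice of models may be randomized and may depend on earlier trials.

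Unassisted outcomes can be learned from records that predate any deployment, so we do not count a control arm.

Given the set $\mathcal S$ of trialed models, define

$$\underline\mu_m(x,a)=\max\{\mu_{m_\sigma}(x,a):\sigma\in\mathcal S,\ \sigma(x)=a,\ m_\sigma\le m\},$$

$$\overline\mu_m(x,a)=\min\{\mu_{m_\sigma}(x,a):\sigma\in\mathcal S,\ \sigma(x)=a,\ m_\sigma\ge m\},$$

where $\max\varnothing=0$ and $\min\varnothing=1$. The Chen–Oberst bounds for the pooled trials are

$$L(\pi)=c(\pi)+\langle\pi,\underline\mu_{m_\pi}\rangle,\qquad U(\pi)=c(\pi)+\langle\pi,\overline\mu_{m_\pi}\rangle.$$

Monotonicity gives $L\le V\le U$, with equality for trialed models. Further trials can only increase $L$ and decrease $U$.

## 3 Limits and Matching Designs

**Goal:** Let $V^*=\max_{\pi\in\mathcal C}V(\pi)$. The *shortfall* of a program is $V^*-\max_{\pi\in\mathcal C}L(\pi)$ after its last trial. We study

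$$S_r(K,d)=\sup_{\text{instances}}\ \inf_{(r,K)\text{-programs}}\ \sup_{\text{SCMs}}\ \mathbb E[\text{shortfall}],$$

where the last supremum is over admissible SCMs that agree with the instance.

A less demanding goal is to name a candidate $\hat\pi\in\mathcal C$ with small *regret* $V^*-V(\hat\pi)$. Let $R_r(K,d)$ be the corresponding minimax value. Naming a maximizer of $L$ shows that $R_r\le S_r$.

Both quantities are nonincreasing in $K$, and we write $K=\infty$ for their limits. The order of quantifiers matters: the arm budget is fixed before the worst-case list is chosen. Our main result evaluates the limit. All proofs are in Appendix A.

**Theorem 3.1 (Minimax Shortfall).** *Let $r\ge1$ and $\rho_r=r^r/(r+1)^{r+1}$. Under Assumption 2.1:*

1. *For alerts, $S_r(\infty,1)=\rho_r$ and $\rho_{r+1}\le R_r(\infty,1)\le\rho_r$.*
2. *If $d=b^r$ for an integer $b\ge2$, then $S_r(\infty,d)=1-d^{-1/r}$.*
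3. *For every $d\ge1$,*

$$\frac18\min\Big\{1,\frac{\ln(2d)}r\Big\}\le S_r(\infty,d)\le\min\Big\{1,\frac{\ln(2d)}r\Big\}.$$

By the first part, giving up the certificate saves at most one trial for alerts. The obstacle is therefore not the pessimism of $L$.

**Why is one trial not enough?** The case $r=1$ has a short explanation.

**Example 1.** Let $X_1,\dots,X_N$ be independent fair binary risk factors. Model $\pi_u$ alerts when $X_u=1$, and performance increases with $u$. Unassisted outcomes are zero. For an unknown $\theta$, an alert produces $Y=1$ exactly when $X_\theta=1$ and the model performs at least as well as $\pi_\theta$. Then $V(\pi_u)$ equals $0$, $1/2$ or $1/4$ according as $u<\theta$, $u=\theta$ or $u>\theta$.

Any arm with $u>\theta$ reveals the relevant risk factor. However, a better-performing arm contributes nothing to $L(\pi_\theta)$, and the worse-performing arms show only zeros. Unless some arm happens to have exactly the performance of $\pi_\theta$, the shortfall is at least $1/4$.

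A second trial would resolve this example. To defeat $r$ trials we nest it $r$ times, so that each trial identifies only a narrow range of performance in which the next question can be asked. For alerts, the candidates are then conjunctions of $r$ binary risk factors.

Let $\gamma(n,d)$ be the largest of $\rho_n$ and the numbers $(1-1/b)/\lceil n/k\rceil$, over integers $b\ge2$ and $k\ge1$ with $b^k\le d$.

**Theorem 3.2 (Lower Bound).** *Fix integers $r,K,d\ge1$ and $B\ge2$.*

*(a) There is an instance with $B^r$ candidates on which every $(r,K)$-program has expected shortfall at least $\gamma(r,d)(1-rK/B)$ under some admissible SCM.*

*(b) There is an instance with $B^{r+1}$ candidates on which every $(r,K)$-program has expected regret at least $\gamma(r+1,d)(1-(r+1)K/B)$ under some admissible SCM.*

*(c) Let $d=1$ and $\kappa\in(0,1)$. At the cost of a factor $1-\kappa$, both claims hold with $f_M$ equal to accuracy, precision or recall for an observed binary label $Z$, and with SCMs in which $Y=0$ except after a correct alert. In (a), $L$ may then be replaced by any lower bound computed from the trials that is valid for all such SCMs.*

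Zhang et al. (2026) assume that a correct prediction is never worse than an incorrect one. They also assume that outcomes are nondecreasing in performance after correct predictions and nonincreasing after incorrect ones. The SCMs in (c) satisfy both conditions, with performance measured on a single subgroup. These assumptions therefore do not lower the worst-case constant $\rho_r$.

**Can the lower bound be attained?** Define

$$\rho(r,d)=\max_{0\le z\le1/d}d\,z\,(1-z^{1/r}).$$

**Theorem 3.3 (Matching Design).** *For every instance and $\varepsilon\in(0,1]$, there is a deterministic program with $r$ trials and at most $5r^3d^2/\varepsilon^4$ arms per trial, all from $\mathcal C$, such that under every admissible SCM some trialed candidate has value at least $V^*-\rho(r,d)-3\varepsilon$.*

The design divides the candidates into performance ranges on which the current upper envelope of $\mu$ is nearly constant. Within each range it selects a diverse set of arms. Either these arms do well, or their failure lowers the envelope for the candidates below them. A weight that changes from trial to trial balances the two possibilities.

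The model certified by this design has itself been trialed. For alerts and many arms, the option of certifying an untrialed model thus has no worst-case benefit.

**What if each trial tests one model?** Consider the following rule.

> **Descending rule.** Examine the candidates once, from highest to lowest performance. Trial the current candidate $\pi$ if $U(\pi)>\max_{\sigma\in\mathcal C}L(\sigma)+\varepsilon$, and then update the bounds.

**Theorem 3.4 (Single-Model Trials).** *With $\varepsilon=d/(r+1)$, the descending rule runs at most $r$ trials and ends with*

$$\max_{\mathcal C}U-\max_{\mathcal C}L\le\frac d{r+1}.$$

*No deterministic $(r,1)$-program guarantees a shortfall below $\min\{1,d/(r+1)\}$ on every instance.*

**How many patients are needed?** The rule can be run with estimated bounds. Since it chooses models using the data, the estimates must be accurate uniformly over its choices.

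**Proposition 3.5 (Finite Samples).** *Let $N=|\mathcal C|$ and $\tau,\alpha\in(0,1)$. Suppose that each trial observes $n$ independent patients, where*

$$n\ge3\tau^{-2}\ln\big(4(N+1)^{r+1}/\alpha\big).$$

*Then at most $r$ single-model trials yield a candidate $\hat\pi$ and a number $\ell$ such that, with probability at least $1-\alpha$,*

$$V(\hat\pi)\ge\ell\ge V^*-\frac d{r+1}-6\tau.$$

**When does one trial suffice?** A routine covering argument shows that an additional smoothness assumption removes the obstacle.

**Proposition 3.6 (Smooth Trust).** *Suppose that performance lies in $[0,1]$ and that each $\mu_m(x,a)$ is $\Lambda$-Lipschitz in $m$, with $\Lambda$ known. Then one trial with at most $K$ arms gives $V(\pi)-L(\pi)\le d(1+\Lambda)/(K+1)$ for every $\pi\in\mathcal C$.*

The case $\Lambda=0$ is the one in which performance has no effect. A number of arms linear in $\Lambda$ is also necessary. In Example 1, take $N=2K$, set $m_{\pi_u}=u/N$, give all other models performance zero, and interpolate outcomes linearly between these levels. Then $\Lambda=2K$, and for uniform $\theta$ any $K$-arm trial has expected shortfall at least $1/8$.

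## 4 Recommendations for Pre-trial Design

**Recommendation: For alerts, reserve resources for later trials.** When the list is long and smoothness is in doubt, the number of trials determines the worst-case shortfall to within a factor of $e$. Table 1 evaluates our formulas. Three single-model trials give the same guarantee as one trial in the limit of many arms.

| Number of trials $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Shortfall, one model per trial (deterministic) | .500 | .333 | .250 | .167 | .091 |
| Shortfall, $K\to\infty$ | .250 | .148 | .105 | .067 | .035 |
| Lower bound on regret, any $K$ | .148 | .105 | .082 | .057 | .032 |

*Table 1: Worst-case losses for alerting models, as fractions of the outcome range.*

**Recommendation: Use many arms when there are many outputs.** To guarantee a small shortfall $\varepsilon$, deterministic single-model programs need about $d/\varepsilon$ trials. With many arms, order $\ln(2d)/\varepsilon$ trials are necessary and sufficient. The advice to trial several models at once is therefore most valuable for diagnostic systems with many labels.

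## 5 Conclusion and Limitations

Under the assumptions of Chen and Oberst (2025), no fixed number of trials, with any fixed number of arms, certifies a nearly best model from every candidate list. For alerts, the unavoidable shortfall after $r$ trials is exactly $r^r/(r+1)^{r+1}$.

These are worst-case results. The hard lists grow exponentially with $r$, and their outcomes are sensitive to small differences in performance. The deployed model must come from the list, although the arms need not. Our designs know the list in advance and assume no drift or carryover between trials. Proposition 3.5 does not cover cluster effects beyond those in Assumption 2.1. We have not determined the exact constant for general $d$, for regret, or for randomized single-model programs.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

Consider strings $v$ over $\{1,\dots,B\}$ of length $1\le|v|\le n$. Write $v|j$ for the prefix of length $j$, and call the strings of length $n$ *leaves*. For $\gamma>0$, a *$\gamma$-tree* is a family of $\{0,1\}$-valued functions $g_v(x,a)$ such that, for some $h$:

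- **(T1)** $g_v\le g_{v|j}$ for all $j\le|v|$.
- **(T2)** For each leaf $u$, $g_u$ is the indicator of a model $\pi_u$, and $\langle g_u,1\rangle=h$.
- **(T3)** If leaves $u$ and $\theta$ first differ at position $j$, then $\langle g_u,g_{\theta|j}\rangle=h-\gamma$.

These conditions imply that $h\ge\gamma$ and that distinct leaves give distinct models.

**Lemma A.1.** *A $\gamma(n,d)$-tree exists for every $n,d\ge1$ and $B\ge2$.*

*Proof.* We give a construction for each number in the definition of $\gamma(n,d)$.

First let $X$ consist of independent Bernoulli($s$) coordinates $X_v$, one for each string. Set

$$g_v(x,a)=\mathbf 1\{a=1\}\prod_{j\le|v|}x_{v|j}.$$

Then (T1) and (T2) hold with $h=s^n$. In (T3), $g_{\theta|j}$ has exactly one factor that $g_u$ lacks, so the inner product is $s^{n+1}$. Taking $s=n/(n+1)$ gives $\gamma=s^n(1-s)=\rho_n$.

Next let $b^k\le d$ and $J=\lceil n/k\rceil$. Partition $\{1,\dots,n\}$ into sets $D_1,\dots,D_J$ of size at most $k$. Let $X$ consist of independent coordinates $X_v$ uniform on $\{1,\dots,b\}$, together with an independent stratum $Q$ uniform on $\{1,\dots,J\}$. In stratum $Q$, identify $b^{|D_Q|}$ of the non-neutral actions with the strings $a=(a_j)_{j\in D_Q}$. For these actions set

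$$g_v(x,a)=\mathbf 1\{a_j=x_{v|j}\text{ for all }j\in D_Q\text{ with }j\le|v|\},$$

and set $g_v=0$ for the others. Condition (T1) is immediate. A leaf selects exactly one action at each $x$, so (T2) holds with $h=1$. In (T3), the action $\pi_u(X)$ fails the test $g_{\theta|j}$ exactly when $j\in D_Q$ and $X_{u|j}\ne X_{\theta|j}$. This event has probability $(1-1/b)/J$. ∎

Given a $\gamma$-tree, let the candidates be its leaves and let $Y(a_0)=0$. Let $f_M$ be any metric for which $m_u=f_M(\pi_u)$ is strictly increasing in the lexicographic order of leaves. Let $I(v)$ be the smallest closed interval containing $m_u$ for all leaves $u$ that extend $v$. These intervals are nested along each path and are disjoint for distinct strings of the same length.

For a leaf $\theta$ and $m>m_\theta$, put

$$j(m)=\min\{j:m\notin I(\theta|j)\}.$$

The minimum exists because $I(\theta)=\{m_\theta\}$. Also put $j(m_\theta)=n$. Define an SCM $\mathcal M_\theta$ in which a non-neutral action gives $Y=\mu_m(X,a)$, where

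$$\mu_m=\begin{cases}0,&m<m_\theta,\\ g_{\theta|j(m)},&m\ge m_\theta.\end{cases}$$

Since $j(m)$ is nonincreasing, (T1) shows that $\mathcal M_\theta$ is admissible. If $u>\theta$ first differs from $\theta$ at position $j$, then $j(m_u)=j$. Hence

$$V(\pi_u)=\begin{cases}0,&u<\theta,\\ h,&u=\theta,\\ h-\gamma,&u>\theta.\end{cases}\tag{1}$$

**Lemma A.2.** *If $\theta$ is a uniformly random leaf, an $(n,K)$-program run on $\mathcal M_\theta$ deploys a model of performance $m_\theta$ with probability at most $nK/B$.*

*Proof.* By conditioning on its random seed, we may take the program to be deterministic.

If $m\notin I(\theta|t)$, then $\mu_m$ is determined by $\theta|t$. Indeed, below this interval $\mu_m=0$. Above it we have $j(m)\le t$, and $j(m)$ can be computed from $\theta|t$.

Say that trial $t$ *hits* if one of its arms has performance in $I(\theta|t)$. Let $\Omega_t$ be the event that none of the first $t$ trials hits. We claim that $\theta|t$ determines whether $\Omega_t$ occurs and, when it does, all the data from these trials.

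The claim is trivial for $t=0$. Suppose it holds for $t-1$. On $\Omega_{t-1}$, the arms of trial $t$ are then determined by $\theta|(t-1)$, so $\theta|t$ determines whether that trial hits. If it does not hit, the previous paragraph shows that $\theta|t$ determines its data. This proves the claim.

Given $\theta|(t-1)$, the interval $I(\theta|t)$ is uniform among $B$ disjoint intervals. On $\Omega_{t-1}$, the at most $K$ arms of trial $t$ are already fixed. Therefore $\mathbb P(\Omega_{t-1}\setminus\Omega_t)\le K/B$, and $\mathbb P(\Omega_n)\ge1-nK/B$. Every $I(\theta|t)$ contains $m_\theta$, so on $\Omega_n$ no arm has that performance. ∎

*Proof of Theorem 3.2.* (a) Take $n=r$ and suppose that no arm has performance $m_\theta$. Modify $\mathcal M_\theta$ by setting $\mu_{m_\theta}=0$. The modified SCM is admissible, produces the same data, and gives $\pi_\theta$ value zero. Any valid lower bound for $\pi_\theta$ is thus at most zero. By (1), any valid lower bound for another candidate is at most $h-\gamma$. The shortfall is therefore at least $\gamma$. Lemma A.2 gives the claimed bound on average over $\theta$, and hence for some $\theta$.

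(b) Take $n=r+1$, and regard the named candidate as the only arm of an additional trial. By Lemma A.2 it equals $\pi_\theta$ with probability at most $(r+1)K/B$. Otherwise its regret is at least $\gamma$, by (1).

(c) Use a population with three observed strata.

1. A fraction $1-\kappa$ has $Z=1$. Its covariates, candidate alerts and outcomes are as above.
2. A fraction $\kappa/2$ has $Z=1$ and a covariate $\xi$ uniform on $[0,1]$. The candidate of lexicographic rank $i$, out of $N$, alerts when $\xi\le i/N$.
3. A fraction $\kappa/2$ has $Z=0$, and every candidate alerts.

Set $Y=0$ in the last two strata. All candidates have false-positive mass $\kappa/2$, and the candidate of rank $i$ has true-positive mass $(1-\kappa)h+\kappa i/(2N)$. Accuracy, precision and recall are thus all strictly increasing in rank, which is the only property of $f_M$ that we used. The precision of a model that never alerts may be defined arbitrarily.

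The label and the new strata carry no information about $\theta$, so Lemma A.2 is unchanged. The values in (1) are multiplied by $1-\kappa$. Finally, both $\mathcal M_\theta$ and its modification in (a) have $Y=0$ except after a correct alert. ∎

### A.2 Proof of Theorem 3.3

Order the candidates $\pi_1,\dots,\pi_N$ so that their performances satisfy $m_1\ge\dots\ge m_N$, and write $c_i=c(\pi_i)$. For a probability vector $\lambda$ on the indices, let $p_\lambda=\sum_l\lambda_l\pi_l$ and $c_\lambda=\sum_l\lambda_lc_l$. Then $0\le p_\lambda\le1$ and $c_\lambda+\langle p_\lambda,1\rangle\le1$. These mixtures are used only to select arms. Each arm deploys one deterministic candidate.

Set $\eta=\varepsilon/d$. For $1\le t\le r$ and $p\in[0,1]$, define

$$w_t(p)=r-k\max\{p,\eta\}^{1/k},\qquad k=r-t+1,$$

and let $w_{r+1}\equiv r$. Each $w_t$ takes values in $[0,r]$ and is $(1/\eta)$-Lipschitz.

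**Lemma A.3.** *For $1\le t\le r$ and $p,q\in[0,1]$,*

$$q\,w_{t+1}(q)\le q\,w_t(p)+p+\eta.$$

*Proof.* Let $\bar p=\max\{p,\eta\}\le p+\eta$. If $k=1$, then $qr\le q(r-\bar p)+\bar p$, as required. If $k\ge2$, the arithmetic–geometric mean inequality gives $k\bar p^{1/k}q\le\bar p+(k-1)q^{k/(k-1)}$. Hence

$$q\,w_{t+1}(q)\le rq-(k-1)q^{k/(k-1)}\le q(r-k\bar p^{1/k})+\bar p.\qquad∎$$

**Lemma A.4.** *Let $G$ be an interval of indices, let $H(x,a)\in[0,1]$, and let $1\le t\le r$. There is a set $T\subseteq G$ of size at most $1+4rd/\varepsilon^3$ with the following property. For every $i\in G$, some $\lambda$ supported on $\{l\in T:l\le i\}$ satisfies*

$$t\,c_l+\langle H,\pi_l\,w_t(p_\lambda)\rangle\le t\,c_\lambda+\langle H,p_\lambda w_t(p_\lambda)\rangle+\varepsilon\quad\text{for all }l\in G,\ l\le i.\tag{2}$$

*Proof.* Let $W(p)=\int_0^pw_t(z)\,dz$ and $F(\lambda)=t\,c_\lambda+\langle H,W(p_\lambda)\rangle$. Then

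$$0\le F(\lambda)\le r\big(c_\lambda+\langle p_\lambda,1\rangle\big)\le r.$$

Start with $T=\{\min G\}$ and with $\lambda$ the point mass at this index. Visit the indices $i\in G$ in increasing order, carrying $\lambda$ from one to the next. While some $l\in G$ with $l\le i$ violates (2), add $l$ to $T$ and replace $\lambda$ by $(1-s)\lambda+s\delta_l$, where $s=\varepsilon\eta/2$.

A violation means that the derivative of $F$ in the direction $\delta_l-\lambda$ exceeds $\varepsilon$. Moreover, $W'$ is $(1/\eta)$-Lipschitz and $\langle1,(\pi_l-p_\lambda)^2\rangle\le2$. Each update therefore increases $F$ by more than

$$s\varepsilon-\frac{s^2}\eta=\frac{\varepsilon^3}{4d}.$$

There are at most $4rd/\varepsilon^3$ updates in total. The mixture held on leaving index $i$ has the required support and satisfies (2). ∎

**The design.** After trial $t$, define the known functions

$$H_t^i(x,a)=\min\{\mu_{m_l}(x,a):l\le i,\ \pi_l\text{ has been trialed},\ \pi_l(x)=a\},$$

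with $\min\varnothing=1$. In particular $H_0^i\equiv1$. They have three properties:

- **(H1)** $H_t^i$ is pointwise nonincreasing in both $t$ and $i$.
- **(H2)** $H_t^i\ge\mu_{m_i}$, by monotonicity in performance.
- **(H3)** If $l\le i$ and $\pi_l$ was in one of the first $t$ trials, then $c_l+\langle H_t^i,\pi_l\rangle\le V(\pi_l)$.

Let $\mathcal P_t$ partition the indices according to the vector

$$\Big(\big\lfloor(r/\varepsilon)\langle H_s^i,1\rangle\big\rfloor\Big)_{s=1}^t,$$

with $\mathcal P_0$ consisting of one block. Each coordinate is monotone in $i$ and changes at most $rd/\varepsilon$ times. Thus $\mathcal P_t$ consists of at most $1+trd/\varepsilon$ intervals, and it refines $\mathcal P_{t-1}$. By (H1), indices $i,i'$ in the same block of $\mathcal P_t$ satisfy

$$\langle|H_t^i-H_t^{i'}|,1\rangle\le\varepsilon/r.\tag{3}$$

For trial $t$, apply Lemma A.4 to every block $G\in\mathcal P_{t-1}$ with $H=H_{t-1}^{\max G}$, and deploy the union of the resulting sets $T$. The number of arms is at most

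$$\Big(1+\frac{(r-1)rd}\varepsilon\Big)\Big(1+\frac{4rd}{\varepsilon^3}\Big)\le\frac{5r^3d^2}{\varepsilon^4}.$$

**The analysis.** Let $i^*$ index a best candidate, and let $v$ be the largest value of a trialed candidate. For $0\le t<r$, let $G_t$ be the block of $\mathcal P_t$ containing $i^*$, and let $i_t=\max G_t$. Let $i_r=i^*$. Then $i_t\in G_{t-1}$ for $1\le t\le r$. Write $H_t=H_t^{i_t}$.

For $1\le t\le r$, let $\lambda^t$ be the mixture that Lemma A.4 provides in trial $t$ for block $G_{t-1}$ and index $i_t$. Let $\lambda^{r+1}=\delta_{i^*}$. For each $1\le t\le r$, the next mixture $\lambda^{t+1}$ is supported on $\{l\in G_{t-1}:l\le i_t\}$. We may therefore average inequality (2) for $\lambda^t$ over $l\sim\lambda^{t+1}$.

Abbreviate $p_t=p_{\lambda^t}$ and $\bar c_t=c_{\lambda^t}$, and define

$$\Phi_t=(t-1)\bar c_t+\langle H_{t-1},p_tw_t(p_t)\rangle,\qquad1\le t\le r+1.$$

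The function $z(1-z^{1/r})$ is concave, $\langle1,1\rangle=d$, and $\langle p_1,1\rangle\le1$. Jensen's inequality gives

$$\Phi_1\le r\langle1,p_1(1-p_1^{1/r})\rangle\le r\rho(r,d).$$

At the other end, (H2) gives

$$\Phi_{r+1}=r\big(c_{i^*}+\langle H_r,\pi_{i^*}\rangle\big)\ge rV^*.$$

For $1\le t\le r$,

$$\begin{aligned}
\Phi_{t+1}
&\le t\,\bar c_{t+1}+\langle H_t,p_{t+1}w_t(p_t)\rangle+\langle H_t,p_t\rangle+\varepsilon\\
&\le t\,\bar c_{t+1}+\langle H_{t-1},p_{t+1}w_t(p_t)\rangle+\langle H_t,p_t\rangle+2\varepsilon\\
&\le t\,\bar c_t+\langle H_{t-1},p_tw_t(p_t)\rangle+\langle H_t,p_t\rangle+3\varepsilon\\
&=\Phi_t+\bar c_t+\langle H_t,p_t\rangle+3\varepsilon\\
&\le\Phi_t+v+3\varepsilon.
\end{aligned}$$

The first line applies Lemma A.3 pointwise and uses $\eta d=\varepsilon$. The second uses $H_t\le H_{t-1}^{i_t}$, then (3) for $i_t,i_{t-1}\in G_{t-1}$, together with $0\le p_{t+1}w_t(p_t)\le r$. The third is the averaged form of (2). The last follows from (H3), because $\lambda^t$ is supported on arms of trial $t$ with index at most $i_t$.

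Summing over $t$ gives $rV^*\le r\rho(r,d)+rv+3r\varepsilon$. ∎

### A.3 Proof of Theorem 3.1

Let $B\to\infty$ in Theorem 3.2 for each fixed $K$, and let $\varepsilon\to0$ in Theorem 3.3. Since $L=V$ for trialed models,

$$\gamma(r,d)\le S_r(\infty,d)\le\rho(r,d),\qquad\gamma(r+1,d)\le R_r(\infty,d)\le S_r(\infty,d).$$

The function $z(1-z^{1/r})$ increases up to $z^*=(r/(r+1))^r$, where it attains its maximum $\rho_r$. Thus $\rho(r,1)=\rho_r$, which proves part 1.

If $d=b^r$, then $1/d\le2^{-r}\le z^*$, so $\rho(r,d)=1-1/b$. Taking $k=r$ gives $\gamma(r,d)\ge1-1/b$. This proves part 2.

For the upper bound in part 3, the shortfall is always at most 1. Using $1-z^{1/r}\le\ln(1/z)/r$ and substituting $y=dz$, we also have

$$\rho(r,d)\le\frac1r\max_{0<y\le1}y\ln\frac dy\le\frac{\ln d+1/e}r\le\frac{\ln(2d)}r.$$

For the lower bound with $d=1$, use $\rho_r\ge1/(2er)$. For $d\ge2$, take $b=2$ and $k=\lfloor\log_2d\rfloor$, so that

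$$\gamma(r,d)\ge\frac1{2\lceil r/k\rceil}\ge\frac14\min\Big\{1,\frac kr\Big\}.$$

Finally, $2d\le2^{k+2}-2\le e^{2k}$, so $k\ge\ln(2d)/2$. ∎

### A.4 Proof of Theorem 3.4

Let $H(x,a)$ be the minimum of $\mu_{m_\sigma}(x,a)$ over trialed $\sigma$ with $\sigma(x)=a$, or 1 if there is none. When $\pi$ is examined, every trialed model performs at least as well as $\pi$. Hence $H\ge\mu_{m_\pi}$ and $U(\pi)=c(\pi)+\langle\pi,H\rangle$. Let $\beta=\max_{\mathcal C}L$, and define

$$\Psi=\max_{\mathcal C}c+\langle H,1\rangle-\beta.$$

Initially $\Psi=d$. Whenever $\pi$ is selected, $\Psi\ge U(\pi)-\beta>\varepsilon$. Trialing $\pi$ decreases $\langle H,1\rangle$ by $U(\pi)-V(\pi)$ and increases $\beta$ by at least $V(\pi)-\beta$. It therefore decreases $\Psi$ by at least $U(\pi)-\beta>\varepsilon$.

At the $t$th selection we thus have $\varepsilon<\Psi\le d-(t-1)\varepsilon$. This gives $t<d/\varepsilon=r+1$. Once a candidate has been skipped or trialed, it satisfies $U\le\beta+\varepsilon$, and later trials preserve this inequality. This proves the first claim.

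For the second claim, let $X$ be uniform on $\{0,\dots,r\}$ and let $Y(a_0)=0$. For $i=0,\dots,r$, let $\pi_i(x)=1+((x+i)\bmod(r+1))$ if this number is at most $d$, and $\pi_i(x)=a_0$ otherwise. No two candidates take the same non-neutral action at any $x$, and $\langle\pi_i,1\rangle=\min\{1,d/(r+1)\}$. Give these candidates performance 1 and all other models performance 0.

Run a deterministic $(r,1)$-program on the SCM $Y\equiv0$. It leaves some $\pi_i$ untrialed. The admissible SCM

$$f_Y(a,x,m,\epsilon_Y)=\mathbf 1\{m\ge1,\ a=\pi_i(x)\ne a_0\}$$

produces the same data. Under it, every lower bound is zero and $V^*=\min\{1,d/(r+1)\}$. ∎

### A.5 Proof of Proposition 3.5

We may suppose that an independent sample of $n$ patients is drawn in advance for every candidate, and is revealed if that candidate is trialed.

Fix $\pi\in\mathcal C$ and a set $\mathcal S\subseteq\mathcal C$ of size at most $r$. For $\sigma\in\mathcal S$, let $A_\sigma$ be the set of $x$ at which $\pi(x)\ne a_0$ and $\sigma$ has the highest performance among the members of $\mathcal S$ that agree with $\pi$ at $x$ and perform no better than $\pi$. Ties are broken by index. These sets are known and disjoint, and

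$$\hat L(\pi)=c(\pi)+\sum_{\sigma\in\mathcal S}\frac1n\sum_{j=1}^nY_{\sigma j}\mathbf 1\{X_{\sigma j}\in A_\sigma\}$$

is unbiased for $L(\pi)$. Its random terms are independent and lie in $[0,1/n]$. Their total variance is at most $\sum_\sigma\mathbb P(X\in A_\sigma)/n\le1/n$. Bernstein's inequality gives

$$\mathbb P\big(|\hat L(\pi)-L(\pi)|>\tau\big)\le2e^{-n\tau^2/3}.$$

Define $\hat U$ symmetrically, adding the known probability of the set on which the default bound 1 is used. It satisfies the same inequality. There are at most $(N+1)^{r+1}$ pairs $(\mathcal S,\pi)$. With probability at least $1-\alpha$, all the estimates are therefore within $\tau$ of their targets. We work on this event.

Let $\varepsilon=d/(r+1)$. Run the descending rule with the test $\hat U(\pi)>\max_{\mathcal C}\hat L+\varepsilon+2\tau$, allowing at most $r$ trials. Any candidate that passes this test satisfies $U(\pi)>\max_{\mathcal C}L+\varepsilon$. By the argument in A.4, the test cannot be passed an $(r+1)$th time, so the cap never binds.

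A skipped candidate has $V\le U\le\max_{\mathcal C}L+\varepsilon+4\tau$, and a trialed candidate has $V=L$. At the end, therefore, $\max_{\mathcal C}L\ge V^*-\varepsilon-4\tau$. Let $\hat\pi$ maximize the final $\hat L$, and put $\ell=\hat L(\hat\pi)-\tau$. Then

$$V(\hat\pi)\ge L(\hat\pi)\ge\ell\ge\max_{\mathcal C}L-2\tau\ge V^*-\varepsilon-6\tau.\qquad∎$$

### A.6 Proof of Proposition 3.6

Examine the candidates from lowest to highest performance. Let $\psi(x,a)=1+\Lambda m_\sigma$ for the most recently selected $\sigma$ with $\sigma(x)=a$, and let $\psi(x,a)=0$ if there is none. Select the current candidate $\pi$ if

$$\Delta(\pi)=\langle\pi,1+\Lambda m_\pi-\psi\rangle>\frac{d(1+\Lambda)}{K+1}.$$

Selecting $\pi$ increases $\langle\psi,1\rangle$ by $\Delta(\pi)$. Since $0\le\langle\psi,1\rangle\le d(1+\Lambda)$, at most $K$ models are selected. The selection uses no outcome data, so they can all be deployed in one trial.

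Selected models have $V=L$. Now take a skipped $\pi$ and an $x$ with $\pi(x)=a\ne a_0$. If an agreeing model was selected before $\pi$ was examined, and $\sigma$ is the most recent one, then

$$\mu_{m_\pi}(x,a)-\underline\mu_{m_\pi}(x,a)\le\Lambda(m_\pi-m_\sigma).$$

Otherwise the difference is at most 1. In both cases it is at most $1+\Lambda m_\pi-\psi(x,a)$. Hence $V(\pi)-L(\pi)\le\Delta(\pi)\le d(1+\Lambda)/(K+1)$. ∎
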